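# Sharp Limits of an Accelerated Diffusion Sampler under Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Cai proposed a second-order stochastic sampler for diffusion models. Given only a second-moment bound and score estimates with $L^2$ error $\varepsilon_{\mathsf{score}}$, they bounded its total variation error after $T$ iterations by $\widetilde O\big(d^{5/2}/T^2+(1+d^{3/2}/T)\varepsilon_{\mathsf{score}}\big)$. We determine the worst-case error of this sampler. Up to logarithmic factors, and for $\mathrm{polylog}\,T\le d\le T/\mathrm{polylog}\,T$, it is the smaller of one and
$$\frac{d^2}{T^2}+\varepsilon_{\mathsf{score}}+\frac{d^{3/2}\varepsilon_{\mathsf{score}}}{T}\min\big\{1,\varepsilon_{\mathsf{score}}\sqrt T\big\}.$$
Hence the iteration complexity $d^{5/4}/\sqrt\varepsilon$ improves to $d/\sqrt\varepsilon$ and no further, even with exact scores. The burn-in cost $d^{3/2}$ is real: the sampler can amplify the score error by a factor $d^{3/2}/T$ even on a standard Gaussian target. We also find the sharp dependence on the noise injected at the midpoint. Without this noise the sampler falls to first order, and enlarging it by a factor of nearly $\sqrt d$ removes the burn-in. All lower bounds hold for the law of the output.

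## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate a sample by running a noising process backward, calling an estimated score function at each iteration. Their theory needs few assumptions. If the target has a finite second moment and the scores are accurate in $L^2$, polynomially many iterations suffice (Chen et al., 2023; Benton et al., 2024). In dimension $d$, the DDPM sampler has total variation (TV) error $\widetilde O(d/T+\varepsilon_{\mathsf{score}})$ after $T$ iterations (Li and Yan, 2024).

In practice, sampling is sped up by second-order solvers, which predict an intermediate point and evaluate the score there (Lu et al., 2022; Karras et al., 2022). This point is placed by the estimated score, so it may land where an $L^2$ guarantee says nothing. Li and Cai (2024) dealt with this by adding a little noise to the midpoint and discarding corrections that are too large. They proved
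$$\mathsf{TV}(p_{X_1},p_{Y_1})=\widetilde O\bigg(\frac{d^{5/2}}{T^2}+\Big(1+\frac{d^{3/2}}{T}\Big)\varepsilon_{\mathsf{score}}\bigg),\tag{1}$$
which gives an iteration complexity of $\widetilde O(d^{5/4}/\sqrt\varepsilon+d^{3/2})$, and they asked for a sharper dependence on $d$. Faster algorithms have appeared since, but they do not settle either part of (1).

- *Discretization error.* Jain and Yin (2027) obtained the upper bound $\widetilde O(d^2/T^2+\varepsilon_{\mathsf{score}})$ for a different second-order sampler. Gao and Jiao (2026) showed that the probability flow can have large acceleration. Large local errors need not reach the output, since later iterations can erase them.
- *Amplification of the score error.* No polynomial amplification is forced on algorithms that may use $\widetilde O(d)$ queries (Chen et al., 2026a,b). Query lower bounds therefore cannot explain the factor $d^{3/2}/T$, which enters the proof of (1) through Markov's inequality.

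We are left with the following question.

> *What is the true worst-case error of the accelerated sampler, and how much midpoint noise does it need?*

| Work | Sampler | TV error | Type of bound |
|---|---|---|---|
| Li and Yan (2024) | DDPM | $d/T+\varepsilon_{\mathsf{score}}$ | upper |
| Jain and Yin (2027) | antithetic | $d^2/T^2+\varepsilon_{\mathsf{score}}$ | upper |
| Li and Cai (2024) | $\kappa=1$ | $d^{5/2}/T^2+\varepsilon_{\mathsf{score}}+d^{3/2}\varepsilon_{\mathsf{score}}/T$ | upper |
| **This paper** | $\kappa=1$ | $d^2/T^2+\varepsilon_{\mathsf{score}}+d^{3/2}\min\{\varepsilon_{\mathsf{score}}/T,\ \varepsilon_{\mathsf{score}}^2/\sqrt T\}$ | upper and lower |
| **This paper** | $\kappa=0$ | $d^{3/2}/T+\varepsilon_{\mathsf{score}}$ | upper and lower |
| **This paper** | $\kappa\approx\sqrt d$ | $d^2/T^2+\varepsilon_{\mathsf{score}}$ | upper and lower |

*Table 1: Worst-case errors for inexact scores, capped at one and without log factors. The parameter $\kappa$ multiplies the midpoint noise of Li and Cai's sampler.*

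### 1.1 Contributions

We answer the question with matching bounds in all four parameters: the dimension, the number of iterations, the score error and the midpoint noise. The proof has three ingredients.

The first is a formula for the bias of the output on any bounded test function. Its remainder is controlled as soon as $T$ exceeds $d$ by a logarithmic factor. Because it is an expansion, it gives lower bounds as well as upper bounds.

The second is an evaluation of this bias for a Gaussian mixed with exponentially many atoms. With exact scores, the sampler underweights the atoms by $\Omega(d^2\log^2T/T^2)$. We know of no earlier output lower bound of this order for a second-order stochastic sampler.

The third is a score estimate that steers the midpoint into a set of negligible probability, where the next estimate is wrong by almost as much as the threshold permits.

### 1.2 Other related work

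**Query complexity.** Chen et al. (2026a) sample with $\widetilde O(d)$ queries and polylogarithmic dependence on the accuracy. Xun and Price (2026) proved that $\widetilde\Omega(\sqrt d)$ queries are necessary. Chen et al. (2026b) matched this bound and found the optimal trade-off with the score error. These results concern the best possible algorithm. Ours concern an explicit midpoint scheme, for which the lower bounds are polynomially larger. For DDPM, Jiao et al. (2025) proved a KL lower bound of order $d/T^2$ on a Gaussian target.

**Hard instances.** The collapse of a reverse diffusion onto exponentially many atoms was studied by Biroli et al. (2024), and random codebooks underlie the query lower bounds above. Gao and Jiao (2026) use a Gaussian mixed with atoms to prove regularity lower bounds, and show that posterior competition on codebooks lasts for a time of order $1/d$. Our hard target is of this kind. Perturbing a score so that iterates are rounded to a lattice is an idea that Li et al. (2024) used against the probability flow ODE. Cao et al. (2026) show that Langevin dynamics is not robust to $L^2$ score error.

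**Techniques.** We borrow the reference chain and the change of measure at the midpoint from Li and Cai (2024). The time-averaged covariance bound in Lemma 8 is known (Benton et al., 2024; Li et al., 2024), and we include a short proof. Jain and Yin (2027) also use the fact that a centered random defect enters only at fourth order. Expanding the bias along backward conditional expectations goes back to Talay and Tubaro (1990), and Lemma 9 is in the spirit of the variance-dependent simulation lemmas of Wang et al. (2024). Gatmiry et al. (2026) express derivatives of the flow through independent posterior draws, as we do.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the standard basis vectors, and $\varphi_r$ for the density of $\mathcal N(0,rI)$. The letters $W,W',Z,Z'$ denote independent standard Gaussian vectors. The squared Hellinger distance is $\mathsf H^2(\mu,\mu')=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2$. It is at most the KL divergence and at most the $\chi^2$ divergence. The symbols $\lesssim$, $\asymp$, $O$, $c$ and $C$ involve constants that depend only on $C_R,C_0,C_1,C_{\mathsf{clip}}$ below. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide fixed powers of $\log T$.

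### 1.4 Organization

Section 2 describes the setting. Section 3 defines the sampler and states the theorem. Section 4 derives the theorem from five lemmas, which are proved in the appendices. Section 5 discusses what remains open.

## 2 Problem formulation

### 2.1 Preliminaries

**Forward process.** Let $X_0\sim p_{\mathsf{data}}$ on $\mathbb R^d$, and let $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{1-\alpha_t}\,W_t$ for $1\le t\le T$, with independent standard Gaussian $W_t$. Put $\overline\alpha_t=\alpha_1\cdots\alpha_t$.

**Scores.** The score at time $t$ is $s_t^\star=\nabla\log p_{X_t}$. A sampler receives Borel estimates $s_t$ and aims at the law of $X_1$, a slightly noised copy of $X_0$.

### 2.2 Assumptions

We use the two assumptions of Li and Cai (2024).

**Assumption 1.** The errors $\varepsilon_t^2:=\mathbb E\|s_t(X_t)-s_t^\star(X_t)\|^2$ satisfy $\frac1T\sum_{t=1}^T\varepsilon_t^2\le\varepsilon_{\mathsf{score}}^2$.

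**Assumption 2.** $\mathbb E\|X_0\|^2<T^{C_R}$ for a fixed constant $C_R\ge2$.

## 3 Main results

### 3.1 Accelerated sampler

**Learning rate schedule.** Fix constants $C_0\ge C_R+10$ and $C_1\ge4C_0$, and set
$$\overline\alpha_T=T^{-C_0},\qquad\overline\alpha_{t-1}=\overline\alpha_t+\bar h\,\overline\alpha_t(1-\overline\alpha_t),\qquad\bar h:=\frac{C_1\log T}{T}.\tag{2}$$

**Sampling procedure.** Fix $\kappa\ge0$ and draw $Y_T\sim\mathcal N(0,I_d)$. For $t=T,\dots,2$, draw fresh $Z,Z'$ and compute
$$\begin{aligned}Y_t^{\mathsf{mid}}&=\frac1{\sqrt{\alpha_t}}\Big(Y_t+\frac{1-\alpha_t}{2\alpha_t}s_t(Y_t)\Big)+\kappa(1-\alpha_t)Z,\\ Y_{t-1}&=\frac1{\sqrt{\alpha_t}}\Big(Y_t+(1-\alpha_t)\Big[s_t(Y_t)+\mathsf{clip}_t\big\{\alpha_t^{3/2}s_{t-1}(Y_t^{\mathsf{mid}})-s_t\big(Y_t+\kappa(1-\alpha_t)Z\big)\big\}\Big]+\sigma_tZ'\Big).\end{aligned}\tag{3}$$
Here $\sigma_t^2=\alpha_t-1/(3-2\alpha_t)$. The map $\mathsf{clip}_t$ returns its argument if the norm is at most $C_{\mathsf{clip}}(1-\alpha_t)\big(d\log T/(1-\overline\alpha_t)\big)^{3/2}$, and returns zero otherwise. The choice $\kappa=1$ is exactly the sampler of Li and Cai.

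**Worst-case error.** Taking suprema over all targets and estimates that satisfy Assumptions 1 and 2, define
$$\mathcal R:=\sup\mathsf{TV}(X_1,Y_1),\qquad\mathcal R^{\mathsf{sm}}:=\sup\mathsf{TV}\big(X_1+\sqrt{1-\alpha_1}\,W,\ Y_1+\sqrt{1-\alpha_1}\,W\big).$$
The smoothed error $\mathcal R^{\mathsf{sm}}\le\mathcal R$ discounts features finer than the noise already present in $X_1$.

### 3.2 Matching upper and lower bounds

For $m\ge1$ and $\nu\in[0,1]$, let
$$\Gamma_m(\nu):=\frac{d^{3/2}}{T}\min\big\{\nu,\ \nu^2\sqrt m\big\}.\tag{4}$$

**Theorem 1.** *There is a constant $C_\star$ such that the following holds for all large $T$. Suppose that*
$$(1+\kappa^2)\log^{C_\star}T\le d\le T/\log^{C_\star}T\tag{5}$$
*and $\varepsilon_{\mathsf{score}}\in\{0\}\cup[T^{-10},1]$. Let $\nu=\min\{1,\varepsilon_{\mathsf{score}}/\kappa\}$, with $\nu=0$ if $\varepsilon_{\mathsf{score}}=0$. Then*
$$\mathcal R=\widetilde\Theta\Big(\min\Big\{1,\ \frac{d^2}{T^2}+\varepsilon_{\mathsf{score}}+\Gamma_T(\nu)\Big\}\Big),\tag{6}$$
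$$\mathcal R^{\mathsf{sm}}=\widetilde\Theta\Big(\min\Big\{1,\ \frac{d^2}{T^2}+\varepsilon_{\mathsf{score}}+\Gamma_d(\nu)\Big\}\Big).\tag{7}$$
*Moreover, for some target with $\mathbb E\|X_0\|^2\le2d$, both errors are $\Omega(d^2\log^2T/T^2)$ with exact scores.*

The theorem has the following consequences. When counting iterations, we take $\varepsilon=d^{-a}$ for a fixed $a\in(0,10)$, consider the values of $T$ allowed by (5), and ignore logarithms.

1. *Iteration complexity.* With exact scores, $d/\sqrt\varepsilon$ iterations are necessary and sufficient for error $\varepsilon$. This holds for every admissible $\kappa$.

2. *Burn-in cost.* For $\kappa=1$, the last term of (1) is sharp whenever $\varepsilon_{\mathsf{score}}\ge T^{-1/2}$. The number of iterations needed to reach an error comparable to the score error $\varepsilon_{\mathsf{score}}=\varepsilon$ is
$$\widetilde\Theta\Big(\frac d{\sqrt\varepsilon}+\min\{d^{3/2},\,d^3\varepsilon^2\}\Big).\tag{8}$$
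This equals $d^{3/2}$ for all $\varepsilon\ge d^{-3/4}$ and is never below $d^{7/5}$. It beats the DDPM guarantee $d/\varepsilon$ exactly when $\varepsilon<d^{-1/2}$, so that threshold of Li and Cai is sharp. For example, at $\varepsilon_{\mathsf{score}}=d^{-1/4}$ and $T=d^{5/4}$, DDPM has error $\widetilde O(d^{-1/4})$, while the accelerated sampler can have error $\widetilde\Omega(1)$.

3. *Size of the midpoint noise.* For $\kappa=0$, a score error of $T^{-10}$ already causes a sampling error of $\min\{1,d^{3/2}/T\}$. For the largest $\kappa$ allowed by (5), the error is $d^2/T^2+\varepsilon_{\mathsf{score}}$. No polynomially smaller $\kappa\ge1$ achieves this throughout the range, as the case $T\approx d$, $\varepsilon_{\mathsf{score}}=\kappa/\sqrt d$ shows.

4. *Error metric.* The amplification in (6) occurs on the standard Gaussian target, where it produces fine oscillations in the output density. By (7), it survives smoothing in full when $\nu\ge d^{-1/2}$. In that example it changes the weight of a mixture component.

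## 4 Analysis

### 4.1 Preliminaries

**Conventions.** Write
$$\ell:=\log T,\qquad\delta:=d/T,\qquad\eta:=\sqrt\delta+(1+\kappa)/\sqrt d.$$
By (5), $\eta\le3\ell^{-C_\star/2}$. The powers of $\ell$ hidden in $\widetilde O$ never depend on $C_\star$, so we may assume that every $\widetilde O(\eta)$ quantity is $o(1)$. A quantity is *negligible*, written $\mathsf{negl}$, if it is $O(e^{-c\ell^2})$. Taking roots and multiplying by powers of $T$ preserve this property.

**Rescaling one iteration.** Let $\omega_t=1-\overline\alpha_t$, $\tau_t=\omega_t/\overline\alpha_t$ and $h_t=(1-\alpha_t)/\omega_t$. From (2),
$$h_t=\alpha_t\bar h\asymp\ell/T,\qquad\tau_{t-1}=(1-h_t)\tau_t,\qquad\tau_T=T^{C_0}-1,\qquad T^{-O(1)}\le\tau_1\le T^{-1}.$$
When studying iteration $t$, we drop the index $t$ and divide points at time $j\le t$ by $\sqrt{\overline\alpha_j\tau_t}$. Put $\bar X_0=X_0/\sqrt{\tau}$. For $r<1$, let $\pi_r$ be the law of $\bar X_0+\sqrt{1-r}\,W$, and let $g_r=\nabla\log\pi_r$. The rescaled $X_t$ and $X_{t-1}$ have laws $\pi_0$ and $\pi_h$. The rescaled estimates are $\hat g_0=g_0+\mathsf{err}_0$ and $\hat g_h=g_h+\mathsf{err}_h$, where
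$$\mathbb E_{\pi_0}\|\mathsf{err}_0\|^2=\omega\varepsilon_t^2,\qquad\mathbb E_{\pi_h}\|\mathsf{err}_h\|^2=\omega\varepsilon_{t-1}^2/\alpha.$$
In these units, (3) reads
$$\begin{aligned}y&\mapsto y+h\big(\hat g_0(y)+\mathsf{clip}\,\widehat G\big)+\sigma Z',\\ \widehat G&=\alpha^2\hat g_h(y^{\mathsf{mid}})-\hat g_0(y+\rho Z),\qquad y^{\mathsf{mid}}=y+\frac h{2\alpha}\hat g_0(y)+\sqrt\alpha\,\rho Z.\end{aligned}\tag{9}$$
The parameters, including the threshold $\lambda$ of $\mathsf{clip}$, are
$$\alpha=1-\omega h,\qquad\rho=\kappa h\sqrt\omega,\qquad\sigma^2=h\,\frac{1-2\omega h}{1+2\omega h},\qquad\lambda=C_{\mathsf{clip}}h(d\ell)^{3/2}.\tag{10}$$
Let $G$ be the value of $\widehat G$ for exact scores, and put $y^\circ=y+\frac h{2\alpha}g_0(y)$.

Unless stated otherwise, $y\sim\pi_0$ and $y$ is independent of $Z$. For families of functions of $(y,Z)$ indexed by $t$, each in its own units, define
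$$\langle\phi,\psi\rangle_{\mathsf T}:=\sum_{t=2}^Th_t\,\mathbb E\langle\phi_t,\psi_t\rangle,\qquad\|\phi\|_{\mathsf T}^2:=\langle\phi,\phi\rangle_{\mathsf T}.$$

**Transition kernels.** Let $Q_t$ be the kernel (9), and $Q_t^\star$ its exact-score version. Let $R_t$ be the conditional law of $X_{t-1}$ given $X_t$. Finally, solve the probability flow ODE
$$\xi'(r)=\tfrac12g_r(y+\xi(r)),\qquad\xi(0)=0,$$
up to time $H=h+\sigma^2=2h/(1+2\omega h)$. Set $\Phi(y)=y+\xi(H)$ and $P_t(y,\cdot)=\mathcal N(\Phi(y),\sigma^2I)$. The flow carries $\pi_0$ to $\pi_H$, so both $P_t$ and $R_t$ carry $\pi_0$ to $\pi_h$. The sampler maps $y$ to $\Phi(y)+h(v+\zeta)+\sigma Z'$, where
$$v:=g_0(y)+\mathsf{clip}\,G-\frac{\Phi(y)-y}h,\qquad\zeta:=\mathsf{err}_0(y)+\mathsf{clip}\,\widehat G-\mathsf{clip}\,G.\tag{11}$$
Thus $v$ is the drift error due to discretization, and $\zeta$ is the drift error due to score estimation.

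**Posterior moments.** Let $\mathbb E_y$ denote expectation over $\bar X_0$ given $y$, and let $V=\bar X_0-y$. Unconditionally, $V$ is standard Gaussian. Put
$$g=g_0(y)=\mathbb E_yV,\quad\bar V=V-g,\quad\chi=\|V\|^2-d,\quad\Sigma=\mathbb E_y\bar V\bar V^\top,\quad L=1+\|\Sigma\|.$$
Then $\nabla g_0=\Sigma-I$. The leading part of $v$ will be $h^2b$, where
$$b:=-\tfrac1{24}\big(\mathsf M[g,g]+4\Sigma^2g\big),\qquad\mathsf M[\xi,\xi']:=\mathbb E_y\big[\bar V\langle\xi,\bar V\rangle\langle\xi',\bar V\rangle\big].\tag{12}$$

Call $y$ *good* if $\mathbb E_y\exp\big(|\chi|/(4\sqrt d)\big)\le e^{\ell^2}$. The unconditional expectation is $O(1)$, so $y$ is good outside a negligible event. At good points, $\mathbb E_y\chi^2\lesssim d\ell^4$, $\|g\|^2\le1.1d$ and $L\le2d$.

We will discard negligible events freely, for the following reason. For any $x$, the prior gives mass at least $1/2$ to the ball around $x$ of radius $B_x=1+\|x\|+(2\mathbb E\|\bar X_0\|^2)^{1/2}$. By Bayes' formula, for $0\le r\le2h$ the $k$-th posterior moment of $\|\bar X_0-x\|$ at the observation $x$ is $O_k(B_x^k)$. Hence every quantity below that is built from exact scores has moments bounded by powers of $T$. By Cauchy–Schwarz, a negligible event contributes a negligible amount to its expectation.

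### 4.2 Step 1: expanding the bias of the output

For a test function $f$, let $u_t(y)=\mathbb E[f(X_1)\mid y]$, where $y$ is the rescaled $X_t$. Call $f$ *smoothed* if it is the convolution of a $[0,1]$-valued function with $\varphi_{1-\alpha_1}$. These are the test functions that define $\mathcal R^{\mathsf{sm}}$. The gradient of $u_t$ measures how much a displacement at time $t$ affects the output. The next lemma bounds it; see Appendix A.1.

**Lemma 1.** *If $|f|\le1$, then $\|\nabla u\|_{\mathsf T}^2\le2\operatorname{Var}f(X_1)+\mathsf{negl}$. Outside a negligible event, $\|\nabla u_t(y)\|\lesssim\sqrt T$. If $f$ is smoothed, $\sqrt T$ can be replaced by $\sqrt d$.*

Amplification can occur only when the score error moves the midpoint farther than the noise can mask. The relevant set is
$$\mathcal B_t:=\big\{y:\ \kappa\sqrt\omega/\ell<\|\mathsf{err}_0(y)\|\le\lambda\big\}.$$
The following lemma is proved in Appendix A.2.

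**Lemma 2.** *We have $\|\zeta\mathbb 1_{\mathcal B^{\mathrm c}}\|_{\mathsf T}=\widetilde O(\varepsilon_{\mathsf{score}})+\mathsf{negl}$. Outside a negligible event, $\|G\|\le\lambda/4$, and $\|\mathsf{err}_0(y)\|\le\lambda$ implies*
$$\widehat G-G=\alpha^2\,\mathsf{err}_h(y^{\mathsf{mid}})-\mathsf{err}_0(y+\rho Z)+O(\|\mathsf{err}_0(y)\|).\tag{13}$$

Our main tool is the next expansion, proved in Appendix A.3.

**Lemma 3.** *We have $\|h^2b\|_{\mathsf T}=\widetilde O(\delta^2)$. For every measurable $f:\mathbb R^d\to[0,1]$,*
$$\mathbb Ef(Y_1)-\mathbb Ef(X_1)=\langle\nabla u,\ h^2b+\zeta\rangle_{\mathsf T}+\widetilde O\big(\eta\delta^2+\sqrt\delta\,\|\zeta\|_{\mathsf T}+\|\zeta\|_{\mathsf T}^2\big).\tag{14}$$

We record one consequence. Let $m\ge d$, $\nu'\in[0,1]$ and $\Gamma=\Gamma_m(\nu')$. Suppose that sets $\mathcal A_t$ contain $\mathcal B_t$ up to negligible probability, that $\|\mathsf{err}_0\|\le\lambda$ on $\mathcal A_t$, and that $\sum_th_t\pi_0(\mathcal A_t)=\widetilde O(\nu'^2)$. Then $\|\zeta\|\le3\lambda$ on $\mathcal A_t$, so Lemma 2 gives $\|\zeta\|_{\mathsf T}=\widetilde O(\varepsilon_{\mathsf{score}}+d^{3/2}\nu'/T)+\mathsf{negl}$. Checking the two cases in (4) shows that $(d^{3/2}\nu'/T)^2\le\Gamma^2+\delta\Gamma$. Lemmas 1–3 now yield
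$$\mathbb Ef(Y_1)-\mathbb Ef(X_1)=\langle\nabla u,\zeta\mathbb 1_{\mathcal A}\rangle_{\mathsf T}+\widetilde O\big(\delta^2+\varepsilon_{\mathsf{score}}+\sqrt\delta\,\Gamma+\delta\sqrt\Gamma+\Gamma^2\big).\tag{15}$$

### 4.3 Step 2: proving the upper bounds

Take $m=T$ for general $f$ and $m=d$ for smoothed $f$. We may assume $\Gamma:=\Gamma_m(\nu)\le1$. By Markov's inequality, $\pi_0(\mathcal B_t)\le\min\{1,\ell^2\varepsilon_t^2/\kappa^2\}$, and $\pi_0(\mathcal B_t)=0$ if $\varepsilon_t=0$. Hence $\vartheta:=\sum_th_t\pi_0(\mathcal B_t)=\widetilde O(\nu^2)$. The averaged and pointwise bounds of Lemma 1 give
$$|\langle\nabla u,\zeta\mathbb 1_{\mathcal B}\rangle_{\mathsf T}|\lesssim\lambda\min\big\{\sqrt\vartheta,\ \vartheta\sqrt m\big\}+\mathsf{negl}=\widetilde O(\Gamma)+\mathsf{negl}.$$
Apply (15) with $\mathcal A_t=\mathcal B_t$ and use $\delta\sqrt\Gamma\le\delta^2+\Gamma$. This proves the upper bounds in (6) and (7).

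### 4.4 Step 3: constructing hard targets

**The term $\varepsilon_{\mathsf{score}}$.** The scores of the targets $\mathcal N(0,I_d)$ and $\mathcal N(\varepsilon_{\mathsf{score}}e_1,I_d)$ differ by at most $\varepsilon_{\mathsf{score}}$ at all times. One family of estimates is therefore valid for both. The two smoothed laws of $X_1$ are $\Omega(\varepsilon_{\mathsf{score}})$ apart, so $\mathcal R^{\mathsf{sm}}\gtrsim\varepsilon_{\mathsf{score}}$.

**The term $d^2/T^2$.** Let $n$ be an integer with $\ell^{10}\le n\le d$, let $N=\lceil2^{n/2}\rceil$, and let $\beta>0$ be a small absolute constant. Given $c_1,\dots,c_N\in\mathbb R^n$, the *codebook target* has its last $d-n$ coordinates equal to zero, and its first $n$ coordinates have the law
$$(1-\beta)\,\mathcal N(0,I_n)+\beta\,\mathsf{Unif}\{c_1,\dots,c_N\}.\tag{16}$$
Let $I\in\{0,1,\dots,N\}$ be the component from which $X_0$ is drawn, with $0$ standing for the Gaussian. Let $f$ be the smoothed indicator of the set where the first $n$ coordinates are within $\sqrt n/10$ of some $\sqrt{\alpha_1}c_i$.

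Given $I\ne0$, the smoothed $X_1$ lies in this set outside a negligible event. Given $I=0$, it lies there with probability at most $N(e/100)^{n/2}$, by a volume bound. So $f(X_1)-\mathbb P(I\ne0\mid X_1)$ is negligible in $L^2$. Applying Lemma 1 to this difference, we may use
$$u_t(y)=\mathbb P(I\neq0\mid y)$$
in (14) and (15). We do so for all codebook targets. The next lemma is proved in Appendix A.4.

**Lemma 4.** *For $n=d$, some codebook target has $\mathbb E\|X_0\|^2\le2d$ and $\langle\nabla u,h^2b\rangle_{\mathsf T}\le-c\,\bar h^2d^2$.*

With exact scores $\zeta=0$, so (14) gives $\mathbb Ef(X_1)-\mathbb Ef(Y_1)\ge c\bar h^2d^2-\widetilde O(\eta\delta^2)\gtrsim\delta^2\ell^2$. This is the last claim of Theorem 1.

**Sensitive instances.** To amplify the score error, we need an output that depends strongly on a small set of times and places. Call a target with a test function *$n$-sensitive* if there are sets $\mathcal S_t$ of good points, empty for odd $t$, and Borel vector fields $\mathsf n_t$ with $\|\mathsf n_t\|\le1$, such that $\sum_th_t\pi_0(\mathcal S_t)\gtrsim1/n$ and
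$$\|\nabla u_t(y)\|\lesssim\sqrt n,\qquad\mathbb E_Z\big\langle\nabla u_t(y),\mathsf n_t(y+\xi+\sqrt\alpha\rho Z)\big\rangle\gtrsim\sqrt n\tag{17}$$
for all $y\in\mathcal S_t$ and $\|\xi\|\le h\sqrt d$. Appendix A.5 supplies two such instances.

**Lemma 5.** *(a) If $\ell^{10}\le n\le1/\bar h$, the standard Gaussian target is $n$-sensitive for some $[0,1]$-valued test function. (b) If $\ell^{10}\le n\le d$, some codebook target with $\mathbb E\|X_0\|^2\le2n$ is $n$-sensitive.*

### 4.5 Step 4: constructing hard score estimates

Assume $\varepsilon_{\mathsf{score}}>0$. Put $(m,m')=(T,\lfloor1/\bar h\rfloor)$ when bounding $\mathcal R$, and $(m,m')=(d,d)$ when bounding $\mathcal R^{\mathsf{sm}}$. Let $B$ be a large constant, and choose $\nu'\in(0,\nu]$ with
$$\Gamma:=\Gamma_m(\nu')=\min\{\Gamma_m(\nu),\ell^{-B}\}.$$
It remains to exhibit an error of $\widetilde\Omega(\Gamma)$. By Step 3, we may assume
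$$\Gamma\ge\ell^B(\delta^2+\varepsilon_{\mathsf{score}}).\tag{18}$$
Let $\kappa'=\varepsilon_{\mathsf{score}}/\nu=\max\{\kappa,\varepsilon_{\mathsf{score}}\}$. Then $\kappa'\nu'\le\varepsilon_{\mathsf{score}}\le\ell^{-B}\nu'd^{3/2}/T$, and so $\kappa'\ell^2=o(\lambda)$.

Take the instance of Lemma 5(a) or 5(b), respectively, with $n=\min\{m',\lceil\ell^{10}/\nu'^2\rceil\}$. Since $\pi_0$ has no atoms, we can choose $\mathcal A_t\subset\mathcal S_t$ with
$$\sum_th_t\pi_0(\mathcal A_t)=\vartheta:=c\,\nu'^2\ell^{-10}.$$

**The estimates.** For each even $t$, put $k=\lceil\ell^2\rceil$ and $a=8\kappa'h\sqrt\omega\,\ell=o(1)$. Define the *trap*
$$\mathcal T_t:=\{x:\ \operatorname{dist}(x_i,a\mathbb Z)\le a/8\ \text{ for all }i\le k\}.$$
We specify $s_t$ and $s_{t-1}$ as follows, and leave any remaining score exact.

- For $y\in\mathcal A_t$, choose $\mathsf{err}_0(y)$ so that $y^\circ+\frac h{2\alpha}\mathsf{err}_0(y)$ equals $y^\circ$ with its first $k$ coordinates rounded to $a\mathbb Z$. Elsewhere set $\mathsf{err}_0=0$. Then $\|\mathsf{err}_0\|\lesssim\kappa'\sqrt\omega\,\ell^2=o(\lambda)$ everywhere.
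- Set $\mathsf{err}_h=\frac\lambda2\,\mathsf n_t\mathbb 1_{\mathcal T_t}$.

**Their accuracy.** Under $\pi_h$, the coordinates are independent Gaussians given $\bar X_0$. Each lies within $a/8$ of $a\mathbb Z$ with probability $1/4+O(a)\le1/2$. Thus $\pi_h(\mathcal T_t)\le2^{-k}$ is negligible, and
$$\frac1T\sum_t\varepsilon_t^2\lesssim\kappa'^2\ell^3\vartheta+\mathsf{negl}=o(\varepsilon_{\mathsf{score}}^2).$$
Here we used $\varepsilon_{\mathsf{score}}\ge T^{-10}$. So Assumption 1 holds.

**Their effect.** If $y\in\mathcal A_t$, then $y^{\mathsf{mid}}\in\mathcal T_t$ unless $|Z_i|>\ell$ for some $i\le k$. By (13), outside a negligible event,
$$\widehat G=G+\tfrac12\alpha^2\lambda\,\mathsf n_t(y^{\mathsf{mid}})+o(\lambda).$$
This vector has norm below $\lambda$, so it passes the threshold, and $\zeta=\frac12\alpha^2\lambda\,\mathsf n_t(y^{\mathsf{mid}})+o(\lambda)$. Applying (17) with $\xi=\frac h{2\alpha}\hat g_0(y)$ gives
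$$\langle\nabla u,\zeta\mathbb 1_{\mathcal A}\rangle_{\mathsf T}\ge c\lambda\sqrt n\,\vartheta-\mathsf{negl}\ge\ell^{-C}\,\Gamma.\tag{19}$$

### 4.6 Step 5: combining the bounds

For even $t$ we have $\mathcal B_t\subset\mathcal A_t$. For odd $t$, the set $\mathcal B_t$ lies in a rescaled trap and has negligible probability. Hence (15) applies. By (18) and $\Gamma\le\ell^{-B}$, its remainder is $\widetilde O(\ell^{-B/2}\Gamma)$. Neither the hidden exponent here nor the exponent $C$ in (19) depends on $B$. For large $B$, we obtain
$$\mathbb Ef(Y_1)-\mathbb Ef(X_1)\ge\tfrac12\ell^{-C}\,\Gamma.$$
Together with Step 3, this gives the lower bounds in (6) and (7), and Theorem 1 follows. ∎

## 5 Discussion

The two dimension-dependent terms in (1) have different causes. The discretization term can be lowered by $\sqrt d$ through analysis alone, and the remaining $d^2/T^2$ is a real bias in the weights of the modes. The burn-in arises because the midpoint noise is too small by a factor of nearly $\sqrt d$, and it disappears when that one parameter is changed.

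Our lower bounds are specific to the family (3), the schedule (2) and the range (5). The hard estimates are discontinuous, and we make no claim that training produces such errors. It would be useful to know how much regularity of the estimates rules out amplification. The expansion (14) may also extend to other solvers. In particular, one can ask whether codebook targets force an error of order $(d/T)^p$ for stochastic schemes of every fixed order $p$.

## A Proof of lemmas for Theorem 1

### A.1 Proof of Lemma 1

The law $R_t(y,\cdot)$ has density proportional to $\pi_h(x)\varphi_h(x-y)$. By Tweedie's formulas, its mean is $y+hg$ and its covariance is $hI+h^2(\Sigma-I)$, which is at most $2hI$ at good points. Differentiating in $y$ gives
$$h\nabla(R_t\psi)(y)=\operatorname{Cov}_{R_t}(x,\psi(x)),\qquad\text{so}\qquad h\|\nabla R_t\psi\|^2\le2\operatorname{Var}_{R_t}\psi\ \text{ at good }y.\tag{20}$$
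Take $\psi=u_{t-1}$. Since $(u_t)$ is a backward martingale, $\sum_t\mathbb E\operatorname{Var}_{R_t}u_{t-1}\le\operatorname{Var}f(X_1)$. The first two claims follow.

Now let $f$ be smoothed. With $r=1-\tau_1/\tau_t$, the rescaled $X_1$ is $x=\bar X_0+\sqrt{1-r}\,W$, and $y=x+\sqrt r\,W'$. Thus $u_t=((f\pi_r)*\varphi_r)/(\pi_r*\varphi_r)$. Differentiating either factor of the convolutions,
$$\nabla u_t(y)=-r^{-1/2}\operatorname{Cov}(f(x),W'\mid y)=\mathbb E[\nabla f(x)\mid y]+\operatorname{Cov}(f(x),g_r(x)\mid y).$$
Use the first expression if $r\ge1/2$. Otherwise use the second, together with $\|\nabla f\|\le(1-r)^{-1/2}$ and $g_r(x)=-(1-r)^{-1/2}\mathbb E[W\mid x]$. In both cases $\|\nabla u_t(y)\|\lesssim1+\mathbb E[\|W\|+\|W'\|\mid y]$. By Gaussian tails and Markov's inequality, this is $O(\sqrt d)$ outside a negligible event. ∎

### A.2 Proof of Lemma 2

We need two auxiliary results, proved in Appendices B.1 and B.2. Put $\mathcal D(y)=h\sqrt d\,(L+\ell^2\sqrt L)$. At good points, $\mathcal D$ is both $\widetilde O(hL\sqrt d)$ and $O(hd^{3/2})=o(\lambda)$.

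**Lemma 6.** *Let $y$ be good, $\|\xi\|\le2h\sqrt d$ and $0\le r\le2h$. Then:*

*(a) $\|g_r(y+\xi)-g\|\lesssim\mathcal D$, $\ \|\nabla g_r(y+\xi)\|\lesssim d$, and $\|\Phi(y)-y-hg\|\lesssim h\mathcal D$;*

*(b) $\|b\|\lesssim Ld^{3/2}$, and the Laplacian satisfies $\|\Delta g_0(y)\|=\widetilde O(L\sqrt d)$;*

*(c) $\alpha^2g_h(y^\circ)-(\Phi(y)-y)/h=h^2b+\widetilde O(\eta h^2Ld^{3/2})$.*

**Lemma 7.** *Let $0\le\varsigma\le\rho$, and let $U$ be $y+\varsigma Z$ or $y^\circ+\varsigma Z$. For $r\in\{0,h\}$ and every Borel set $A$, we have $\mathbb P(U\in A)\le C\pi_r(A)+\mathsf{negl}$.*

Let $y'=y+\rho Z$. By Lemma 7, outside a negligible event both $y$ and $y'$ are good and $\|Z\|\le2\sqrt d$. The exact-score midpoint is $y'+\xi$, where $\xi=\frac h{2\alpha}g_0(y)-(1-\sqrt\alpha)\rho Z$ has norm at most $h\sqrt d$. Lemma 6(a) at $y'$ gives
$$\|G\|\lesssim\mathcal D(y')=o(\lambda).\tag{21}$$
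If $\|\mathsf{err}_0(y)\|\le\lambda=o(\sqrt d)$, then $y^{\mathsf{mid}}=y'+\xi+\frac h{2\alpha}\mathsf{err}_0(y)$ is within $2h\sqrt d$ of $y'$. The Jacobian bound in Lemma 6(a) and $hd\le1$ then give (13).

It remains to bound $\zeta$ off $\mathcal B_t$. If $\|\mathsf{err}_0(y)\|>\lambda$, then $\|\zeta\|\le3\|\mathsf{err}_0(y)\|$. Otherwise $\|\mathsf{err}_0(y)\|\le\min\{\lambda,\kappa\sqrt\omega/\ell\}$. Whenever $\|G\|\le\lambda/2$, we have $\|\mathsf{clip}\,\widehat G-G\|\le\min\{\|\widehat G-G\|,2\lambda\}$. So, outside a negligible event,
$$\|\zeta\|\lesssim\|\mathsf{err}_0(y)\|+\min\{\|\mathsf{err}_0(y')\|,\lambda\}+\min\{\|\mathsf{err}_h(y^{\mathsf{mid}})\|,\lambda\}.$$

Given such a $y$, the Gaussian vectors $y^{\mathsf{mid}}$ and $y^\circ+\sqrt\alpha\rho Z$ have means at most $1/\ell$ standard deviations apart. (They coincide if $\kappa=0$.) Their likelihood ratio is at most $e^2$ outside a negligible event. Lemma 7 therefore applies to both bounded terms, and $\mathbb E\|\zeta\|^2\mathbb 1_{\mathcal B_t^{\mathrm c}}\lesssim\varepsilon_t^2+\varepsilon_{t-1}^2+\mathsf{negl}$. Multiply by $h_t$ and sum over $t$. ∎

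### A.3 Proof of Lemma 3

Define
$$K:=\sum_t\mathbb E\,\mathsf H^2\big(P_t(y,\cdot),R_t(y,\cdot)\big),\qquad D:=\sum_t\mathbb E\,\mathsf H^2\big(P_t(y,\cdot),Q_t(y,\cdot)\big).$$
The following two lemmas are proved in Appendices B.3 and B.4.

**Lemma 8.** *We have $\|L\|_{\mathsf T}^2=\widetilde O(d)$ and $K=\widetilde O(\delta)$.*

**Lemma 9.** *If the sampler starts from $p_{X_T}$, then for $f$ with values in $[0,1]$,*
$$\Big|\mathbb Ef(Y_1)-\mathbb Ef(X_1)-\sum_t\mathbb E\,(Q_t-P_t)u_{t-1}(y)\Big|\lesssim\sqrt{D(K+D)}.$$

By convexity, $\mathsf{KL}(p_{X_T}\,\|\,\mathcal N(0,I))\le\overline\alpha_T(\mathbb E\|X_0\|^2+d)\lesssim T^{-10}$. Changing the initial law thus costs $O(T^{-5})\le\eta\delta^2$, and we may use Lemma 9.

**Bounds on $v$.** At good points, $\|v\|\le2\lambda$ for every $Z$. Lemmas 6–8 and (21) give
$$\|v\|_{\mathsf T}=\widetilde O(\delta),\qquad\|h^2b\|_{\mathsf T}=\widetilde O(\delta^2).\tag{22}$$
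By (21), removing the threshold from $v$ has a negligible effect. To average over $Z$, use the heat equation in the form
$$\mathbb E_Z\psi(x+\varsigma Z)-\psi(x)=\frac12\int_0^{\varsigma^2}\mathbb E_Z\Delta\psi(x+\sqrt qZ)\,\mathrm dq.$$
Apply it to $g_0$ at $y$ and to $g_h$ at $y^\circ$. By Lemma 7, and Lemma 6(b) at times $t$ and $t-1$,
$$\mathbb E\big\|\mathbb E_ZG-\alpha^2g_h(y^\circ)+g\big\|^2=\widetilde O\big(\kappa^4h^4d\,(\mathbb EL_t^2+\mathbb EL_{t-1}^2)\big).$$
Here $L_1$ is defined like the other $L_t$, and $h\,\mathbb EL_1^2\lesssim hd^2\le d$. Since $\kappa^2/d\le\eta$, Lemmas 6(c) and 8 imply
$$\|\mathbb E_Zv-h^2b\|_{\mathsf T}=\widetilde O(\eta\delta^2).\tag{23}$$

**Comparing the kernels.** Fix a good $y$ and put $\theta=hv/\sigma$. Then $\|\theta\|^2\lesssim h\lambda^2=\widetilde O(\delta^3)$. At the point $\Phi(y)+\sigma Z'$,
$$\frac{\mathrm dQ_t^\star}{\mathrm dP_t}=\mathbb E_Ze^{\langle\theta,Z'\rangle-\|\theta\|^2/2}=1+\langle\mathbb E_Z\theta,Z'\rangle+\mathsf{rem}.$$
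The remainder has mean zero, and
$$\mathbb E_{Z'}\mathsf{rem}^2\le\mathbb E_Z\big(e^{\|\theta\|^2}-1-\|\theta\|^2\big)\le\mathbb E_Z\|\theta\|^4.$$
By (22), its total over $t$ and good $y$ is $\sum_t\mathbb E\,\mathsf{rem}^2=\widetilde O(\delta^5)$. The $\chi^2$ bound and (23) then give $\sum_t\mathbb E\,\mathsf H^2(P_t,Q_t^\star)=\widetilde O(\delta^4)$. Convexity of KL gives $\mathsf H^2(Q_t^\star,Q_t)\lesssim h\,\mathbb E_Z\|\zeta\|^2$. Thus $D=\widetilde O(\delta^4+\|\zeta\|_{\mathsf T}^2)$, and the error in Lemma 9 fits within the remainder of (14).

**Linearizing.** Let $U(x)=\mathbb E\,u_{t-1}(x+\sigma Z')$ and $\gamma_t(y)=\nabla U(\Phi(y))$. The density expansion shows that at good points
$$\big|(Q_t^\star-P_t)u_{t-1}-h\langle\gamma_t,\mathbb E_Zv\rangle\big|\le\big(\operatorname{Var}_{P_t}u_{t-1}\cdot\mathbb E_{Z'}\mathsf{rem}^2\big)^{1/2}.$$
Minkowski's inequality gives $\operatorname{Var}_{P_t}u_{t-1}\lesssim\operatorname{Var}_{R_t}u_{t-1}+\mathsf H^2(P_t,R_t)$, whose expectations sum to $O(1)$. These errors therefore total $\widetilde O(\delta^{5/2})$. Since $\|\nabla^2U\|\lesssim1/h$, we also have, for every $y$,
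$$\big|(Q_t-Q_t^\star)u_{t-1}-h\langle\gamma_t,\mathbb E_Z\zeta\rangle\big|\lesssim h\,\mathbb E_Z\big[\|\zeta\|(\|v\|+\|\zeta\|)\big].$$
These errors total $\widetilde O(\delta\|\zeta\|_{\mathsf T}+\|\zeta\|_{\mathsf T}^2)$. Up to the remainder of (14), the bias is therefore $\langle\gamma,\mathbb E_Zv+\zeta\rangle_{\mathsf T}$.

**Replacing $\gamma$ by $\nabla u$.** Gaussian integration by parts and (20) give
$$\sigma^2\gamma_t-h\nabla u_t=\int(x-\Phi(y))\big(u_{t-1}(x)-u_t(y)\big)\,(P_t-R_t)(y,\mathrm dx).$$
At good $y$, each unit projection of $x-\Phi(y)$ has second moment $O(h)$ under both kernels, by Lemma 6(a) and the moments of $R_t$ in Appendix A.1. By Cauchy–Schwarz, the integral has norm $O(\sqrt h\,\mathsf H(P_t,R_t))$. Also $|\sigma^2-h|\,\|\gamma_t\|\lesssim h^{3/2}$. Hence
$$\|\gamma-\nabla u\|_{\mathsf T}^2\lesssim K+\sum_th_t^2+\mathsf{negl}=\widetilde O(\delta).$$
Combining this with (22), (23) and $\|\nabla u\|_{\mathsf T}\lesssim1$ proves (14). ∎

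### A.4 Proof of Lemma 4

Draw the $c_i$ independently from $\mathcal N(0,I_n)$. In this section expectations include the codebook, and all vectors are restricted to the first $n$ coordinates. We keep $n\ge\ell^{10}$ general until the last paragraph. Write $w_i=\mathbb P(I=i\mid y)$ for the posterior weights of a fixed codebook, and put
$$q_j=\sum_{i\ge1}w_i^j,\qquad n_t=(1-\omega_t)n.$$

**Overlaps of posterior draws.** Let $(I^1,V^1),(I^2,V^2),\dots$ be independent draws from the posterior. We claim that, outside a negligible event,
$$\langle V^1,V^2\rangle=\omega n+n_t\mathbb 1\{I^1=I^2\ne0\}+O(\sqrt n\,\ell).\tag{24}$$
If the two draws are the same atom, this is concentration of the squared norm of the standard Gaussian vector $V^1$.

For the other case, let $\mu$ be the law (16) and let $x=\sqrt\tau y$. The observation and the two draws $(x,x_0,x_0')$ have joint law
$$\frac{\varphi_\tau(x-x_0)\,\varphi_\tau(x-x_0')}{(\mu*\varphi_\tau)(x)}\,\mu(\mathrm dx_0)\,\mu(\mathrm dx_0')\,\mathrm dx.$$
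The denominator is at least $(1-\beta)\varphi_{1+\tau}(x)$. After removing pairs of identical atoms, the average of $\mu\otimes\mu$ over codebooks is at most $\mathcal N(0,I_n)^{\otimes2}$. The remaining joint law is thus at most $(1-\beta)^{-1}$ times its counterpart for the Gaussian prior. For that prior, the coordinate pairs of $(V^1,V^2)$ are independent, standard, and have correlation $\omega$. Bernstein's inequality proves (24).

**Reducing the bias to the weights.** Since $\nabla u_t=-\mathbb E_y[\mathbb 1\{I=0\}\bar V]$, definition (12) gives
$$24\langle\nabla u_t,b\rangle=\mathbb E_y\Big[\mathbb 1\{I^1=0\}\langle\bar V^1,\bar V^2\rangle\big(\langle g,\bar V^2\rangle^2+4\langle\bar V^2,\bar V^3\rangle\langle\bar V^3,g\rangle\big)\Big].$$
Replace each occurrence of $g$, including those in $\bar V^j=V^j-g$, by a fresh posterior draw. Each inner product becomes a signed sum of overlaps between distinct draws. Its coefficients sum to zero, so the constant $\omega n$ in (24) cancels.

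Now substitute (24). An error term either has three factors $O(\sqrt n\ell)$, or has at least one such factor and at least one coincidence of atoms. The posterior probability that $I^1=0$ and a given coincidence occurs is at most $w_0q_2$. The total error is therefore $O(n^{3/2}\ell^3+n^{5/2}\ell\,w_0q_2)$, plus a term that is negligible in $L^1$.

The main term is what one gets if $V=\sqrt{n_t}\,e_I$ in $\mathbb R^N$, with $e_0:=0$. In that model $g=\sqrt{n_t}\,(w_1,\dots,w_N)$ and $\nabla u_t=w_0g$. Also $\langle g,V\rangle/n_t$ has first three moments $q_2,q_3,q_4$. Hence
$$\langle g,\mathsf M[g,g]\rangle=n_t^3(q_4-3q_2q_3+2q_2^3),\qquad\|\Sigma g\|^2=n_t^3(q_4-2q_2q_3+q_2^3).$$
Put $F_i:=w_0w_i(w_i-q_2)(5w_i-6q_2)$, so that $\sum_{i\ge1}w_iF_i=w_0(5q_4-11q_2q_3+6q_2^3)$. By symmetry among the atoms,
$$-24\,\mathbb E\langle\nabla u_t,b\rangle=\beta n_t^3\,\mathbb E[F_1\mid I=1]+O\big(n^{3/2}\ell^3+n^{5/2}\ell\,\mathbb E[w_0w_1\mid I=1]\big).\tag{25}$$

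**Isolating one atom.** Let
$$\Lambda_i=\frac{w_i}{w_0}=\frac\beta{(1-\beta)N}\,\frac{\varphi_\tau(x-c_i)}{\varphi_{1+\tau}(x)},\qquad\Lambda_*=\sum_{i\ge2}\Lambda_i,\qquad z=\frac{\Lambda_1}{1+\Lambda_1}.$$
Given $I=1$, $c_1$ and $x$, the other atoms are still independent Gaussians. So $\Lambda_*$ has conditional mean at most $2\beta$. The pair $(w_0,w_1)$ equals $(1-z,z)$ times a positive factor in $[1-\Lambda_*,1]$, and $0\le q_2-w_1^2\le\Lambda_*$. It follows that
$$F_1=z(1-z)\big[z^2(1-z)(5-6z)+O(\Lambda_*)\big].$$
Thus $\mathbb E[F_1\mid I=1]\ge\mathbb E[\psi(\log\Lambda_1)\mid I=1]$, where
$$\psi(\log\Lambda_1):=z(1-z)\big[z^2(1-z)(5-6z)-C\beta\big].$$
This function satisfies $|\psi(s)|\lesssim e^{-|s|}$. Since $\mathrm dz=z(1-z)\,\mathrm ds$,
$$\int_{\mathbb R}\psi(s)\,\mathrm ds=\int_0^1z^2(1-z)(5-6z)\,\mathrm dz-C\beta=\frac7{60}-C\beta\ge\frac1{10},\tag{26}$$
once $\beta$ is a small enough absolute constant.

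**The law of $\log\Lambda_1$.** Given $I=1$, the vectors $x/\sqrt{1+\tau}$ and $(x-c_1)/\sqrt\tau$ are standard Gaussian with correlation $\sqrt\omega$. Their sum and difference are independent, so
$$\log\Lambda_1\overset{\mathrm d}=\mu_\tau+\frac{\langle W,W'\rangle}{\sqrt{1+\tau}},\qquad\mu_\tau=\frac n2\log\frac{1+\tau}{2\tau}+O(1).\tag{27}$$
We distinguish two ranges of $\tau$.

- If $|\tau-1|>\ell^2/\sqrt n$, then $|\mu_\tau|\gtrsim\sqrt n\,\ell^2$, and $\mathbb E[e^{-|\log\Lambda_1|}\mid I=1]$ is negligible.
- If $|\tau-1|\le\ell^2/\sqrt n$, condition on $W$ with $\|W\|^2\in[n/2,2n]$, which excludes a negligible event. Then $\log\Lambda_1$ has a Gaussian density $p\lesssim n^{-1/2}$, and $p(s)=p(0)(1+O(\ell^4/\sqrt n))$ for $|s|\le\ell^2$. By (26), $\int\psi p\ge p(0)/20-\mathsf{negl}$. If $|\tau-1|\le n^{-1/2}$, then $p(0)\asymp n^{-1/2}$.

So $\mathbb E[F_1\mid I=1]\ge-\mathsf{negl}$ for every $t$, and it is $\Omega(n^{-1/2})$ when $|\tau_t-1|\le n^{-1/2}$. The step sizes $h_t$ in this last range sum to $\Theta(n^{-1/2})$. Since $w_0w_1\le z(1-z)\le e^{-|\log\Lambda_1|}$, the same two cases give $\sum_th_t\mathbb E[w_0w_1\mid I=1]\lesssim\ell^2/n$.

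Now take $n=d$, multiply (25) by $h_t^3$, and sum over $t$. The average over codebooks of $-\langle\nabla u,h^2b\rangle_{\mathsf T}$ is at least $\bar h^2\big(cd^2-\widetilde O(d^{3/2})\big)\gtrsim\bar h^2d^2$. Codebooks with $N^{-1}\sum_i\|c_i\|^2>2d$ have negligible probability. They contribute negligibly, because $V$ is standard Gaussian for every codebook. Some other codebook therefore has the required property. ∎

### A.5 Proof of Lemma 5

**Part (a).** Take $f(x)=\frac12+\frac12\sin\big(x_1\sqrt{n/\tau_1}\big)$. For the standard Gaussian target, $X_1$ given $X_t$ is Gaussian with mean $\sqrt{\overline\alpha_t/\overline\alpha_1}\,X_t$ and coordinate variance $(\tau_t-\tau_1)/(1+\tau_t)$. For $2\le t\le1+1/(n\bar h)$, we have $\tau_t/\tau_1-1\lesssim1/n$. Hence
$$u_t(y)=\tfrac12+\tfrac12a_t\sin(k_ty_1),\qquad a_t\asymp1,\quad k_t\asymp\sqrt n.$$
For even $t$ in this range, let $\mathcal S_t$ consist of the good points with $\cos(k_ty_1)\ge1/2$, and let $\mathsf n_t\equiv e_1$. For all other $t$, let $\mathcal S_t=\emptyset$ and $\mathsf n_t=0$. Then (17) holds. There are $\Theta(1/(n\bar h))$ nonempty sets, and each has probability $\Omega(1)$.

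**Part (b).** Draw the codebook as in Appendix A.4, and let $V'$ be the first $n$ coordinates of $V$. Expanding $\|\nabla u_t\|^2$ in posterior draws and using (24) gives
$$\|\nabla u_t\|^2=n_tw_0^2q_2+O(\sqrt n\,\ell)$$
outside a negligible event. Suppose that $|\tau_t-1|\le n^{-1/2}$. By (27) and Markov's inequality, the event $\{I=1,\ 1\le\Lambda_1\le2,\ \Lambda_*\le1\}$ has probability $\Omega(n^{-1/2})$. On this event $w_0,w_1\ge1/4$.

For even $t$, let $\mathcal S_t$ consist of the good points with $\|\nabla u_t\|^2\ge n/1000$ and $\mathbb E_y\|V'\|^2\le2n$. The last condition fails with negligible probability. The average over codebooks of $\sum_th_t\pi_0(\mathcal S_t)$ is therefore $\Omega(1/n)$. Fix a codebook that attains this order and has second moment at most $2n$.

Since $\nabla u_t=\operatorname{Cov}_y(\mathbb 1\{I\ne0\},V')$, the first bound in (17) holds. Set $\mathsf n_t=\nabla u_t/\|\nabla u_t\|$, with $0/0=0$. Moving the observation from $y$ to $y+\xi+\sqrt\alpha\rho Z$ tilts the posterior by $\Theta=\exp\langle\xi+\sqrt\alpha\rho Z,V\rangle$. Both $\|\xi\|$ and $\rho$ are at most $h\sqrt d$. Integrating first over $Z$ gives $\mathbb E_Z\mathbb E_y(\Theta-1)^2\lesssim(hd)^2$ at good $y$.

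With probability $1-O(hd)$ over $Z$, we thus have $\mathbb E_y(\Theta-1)^2\le hd$. By Cauchy–Schwarz, the tilt then changes the covariance above by $O(\sqrt{hd\,n})=o(\sqrt n)$. For these $Z$ the inner product in (17) is $\Omega(\sqrt n)$, and for the others it is at least $-O(\sqrt n)$. This proves (17). ∎

## B Proof of auxiliary lemmas

### B.1 Proof of Lemma 6

**Tilting the posterior.** Put $\phi=(\langle\xi,V\rangle-r\chi/2)/(1-r)$ and $\bar\phi=\phi-\mathbb E_y\phi$. Bayes' formula gives
$$(1-r)\,g_r(y+\xi)=g-\xi+\frac{\mathbb E_y[\bar Ve^{\bar\phi}]}{\mathbb E_ye^{\bar\phi}}.\tag{28}$$
We have $|\bar\phi|\lesssim hd+h|\chi|$ and $h=o(d^{-1/2})$. Since $y$ is good, the region $|\chi|>20\sqrt d\,\ell^2$ contributes negligibly to every posterior integral below. On its complement,
$$\|\bar V\|\lesssim\sqrt d,\qquad|\bar\phi|\lesssim hd,\qquad|\bar\phi-\langle\xi,\bar V\rangle|=\widetilde O(h\sqrt d).\tag{29}$$
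Write $\|\cdot\|_2$ for the posterior $L^2$ norm. For every scalar $\psi$,
$$\|\mathbb E_y[\bar V\psi]\|\le\sqrt L\,\|\psi\|_2,\qquad\text{and}\qquad\|\bar\phi\|_2\lesssim h\sqrt d\,(\sqrt L+\ell^2).\tag{30}$$
Also $1\le\mathbb E_ye^{\bar\phi}\le1+O((hd)^2)$.

**Part (a).** Apply (30) with $\psi=e^{\bar\phi}-1$ in (28). This gives the first bound. The tilted covariance of $V$ has norm at most $\mathbb E_y[\|V\|^2e^{\bar\phi}]\lesssim d$, which gives the second. While $\|\xi(r)\|\le2h\sqrt d$, the ODE has speed at most $0.6\sqrt d$. It therefore stays in this ball up to time $H\le2h$. The third bound follows by integrating the first and using $H/2=h+O(h^2)$.

**Part (b).** By (29) and (30),
$$\|\mathsf M[\xi,\xi']\|\lesssim L\sqrt d\,\|\xi\|\,\|\xi'\|\quad\text{for all }\xi,\xi'.\tag{31}$$
Together with $L\le2d$, this bounds $b$. By (28), the second derivative of $g_0$ at $y$ is $\mathsf M$. So
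$$\Delta g_0=\mathbb E_y[\bar V\|\bar V\|^2]=\mathbb E_y[\bar V\chi]-2\Sigma g=\widetilde O(L\sqrt d).$$

**Part (c).** Let $\mathcal E=\eta h^2Ld^{3/2}$. Both $Lh^2d$ and $Lh^3d^{5/2}$ are $\widetilde O(\mathcal E)$. Expand $e^{\bar\phi}$ to second order in (28). By (29) and (30), the cubic remainder and the denominator each contribute $\widetilde O(Lh^3d^{5/2})$. Replacing $\bar\phi^2$ by $\langle\xi,\bar V\rangle^2$ costs $\widetilde O(Lh^2d)$. With $J=\Sigma-I$ and $g'=g-\frac12\mathbb E_y[\bar V\chi]=\widetilde O(\sqrt{dL})$, we get
$$g_r(y+\xi)=g+J\xi+rg'+\tfrac12\mathsf M[\xi,\xi]+\widetilde O(\mathcal E).\tag{32}$$

Put $\dot g=\frac12Jg+g'=\widetilde O(L\sqrt d)$. By part (a), the ODE solution is $\xi(r)=\frac r2g+\widetilde O(h^2L\sqrt d)$. Substituting into (32) and integrating gives
$$\xi(r)=\tfrac r2g+\tfrac{r^2}4\dot g+\widetilde O(h^3Ld^{3/2}).$$
Substitute once more, using (31) and $L\le2d$:
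$$g_r(y+\xi(r))=g+r\dot g+r^2\big(\tfrac14J\dot g+\tfrac18\mathsf M[g,g]\big)+\widetilde O(\mathcal E).$$
Integrating up to $H=2h(1-2\omega h+O(h^2))$ yields
$$\frac{\Phi(y)-y}h=(1-2\omega h)g+h\dot g+h^2\big(\tfrac13J\dot g+\tfrac16\mathsf M[g,g]\big)+\widetilde O(\mathcal E).$$
On the other hand, (32) with $r=h$ and $\xi=\frac h{2\alpha}g$ gives
$$\alpha^2g_h(y^\circ)=(1-2\omega h)g+h\dot g+\tfrac{h^2}8\mathsf M[g,g]+\widetilde O(\mathcal E).$$
Subtract the two expansions and use $J\dot g=\frac12\Sigma^2g+\widetilde O(Ld)$. The difference is $h^2b+\widetilde O(\mathcal E)$. ∎

### B.2 Proof of Lemma 7

Let $|r|,|r'|\le h$. The ratio $\varphi_{1-r}/\varphi_{1-r'}$ is $e^{O(hd)}$ on the ball of radius $2\sqrt d$, whose complement has negligible mass. Averaging over $\bar X_0$ gives $\pi_r(A)\le C\pi_{r'}(A)+\mathsf{negl}$. The vector $y+\varsigma Z$ has law $\pi_{-\varsigma^2}$, and $\varsigma^2\le\rho^2\le h$. This settles the first case.

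For the second, let $c=h/(2\alpha)$. Since $\nabla^2\log\pi_0\succeq-I$, the map $y\mapsto y^\circ=y+cg_0(y)$ is injective and has Jacobian determinant at least $(1-c)^d\ge1/2$. The same Hessian bound gives
$$\log\pi_0(y^\circ)\ge\log\pi_0(y)+(c-c^2/2)\|g\|^2\ge\log\pi_0(y).$$
By a change of variables, $y^\circ$ has density at most $2\pi_0$. Hence $y^\circ+\varsigma Z$ has density at most $2\pi_{-\varsigma^2}$, and the first case applies. ∎

### B.3 Proof of Lemma 8

Let $\mathcal I(r)=\mathbb E_{\pi_r}\|g_r\|^2$ be the Fisher information, which is nondecreasing in $r$. Since $g_0=R_tg_h$,
$$\iota_t:=\mathbb E\operatorname{tr}\operatorname{Cov}_{R_t}(g_h)=\mathcal I(h)-\mathcal I(0).$$
Let $j_t\in[0,d]$ be the value of $\mathcal I(0)$ in the units of time $t$. Then $\iota_t=j_{t-1}/(1-h_t)-j_t$, so $\sum_t\iota_t\lesssim d\ell$. Applying (20) to each coordinate of $g_h$ gives
$$h\,\mathbb E\big[\|\Sigma-I\|_{\mathrm F}^2\,\mathbb 1\{y\text{ good}\}\big]\le2\iota_t.$$
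Since $L\le2+\|\Sigma-I\|_{\mathrm F}$, the first claim follows.

For the second claim, compare both kernels with $\mathcal N_y:=\mathcal N(y+hg,hI)$. By de Bruijn's identity,
$$\mathbb E\,\mathsf{KL}(R_t\,\|\,\mathcal N_y)=\mathbb E_{\pi_h}\log\pi_h-\mathbb E_{\pi_0}\log\pi_0-\frac h2\mathcal I(0)=\frac12\int_0^h\big(\mathcal I(r)-\mathcal I(0)\big)\,\mathrm dr\le\frac{h\iota_t}2.$$
At good points, the Gaussian KL formula and Lemma 6(a) give
$$\mathsf{KL}(P_t\,\|\,\mathcal N_y)\lesssim h\mathcal D^2+dh^2=\widetilde O(h^3L^2d+dh^2).$$
Both bounds sum to $\widetilde O(\delta)$. The triangle inequality for $\mathsf H$ finishes the proof. ∎

### B.4 Proof of Lemma 9

Write $p_t\psi=\mathbb E\psi(X_t)$. Define $\hat u_1=f$ and $\hat u_t=Q_t\hat u_{t-1}$, and let $z_t=\hat u_t-u_t\in[-1,1]$. Since $p_tP_t=p_{t-1}$, telescoping gives
$$\mathbb Ef(Y_1)-\mathbb Ef(X_1)=\sum_tp_t(Q_t-P_t)\hat u_{t-1}.$$
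We must therefore bound $\sum_tp_t(Q_t-P_t)z_{t-1}$.

For laws $\mu,\mu',R$ and $|\psi|\le1$, Minkowski's inequality gives $\|\psi-R\psi\|_{L^2(\mu)}\le\sqrt{\operatorname{Var}_R\psi}+2\mathsf H(\mu,R)$. By Cauchy–Schwarz,
$$|(\mu-\mu')\psi|\le2\mathsf H(\mu,\mu')\Big(\sqrt{\operatorname{Var}_R\psi}+\mathsf H(\mu,R)+\mathsf H(\mu',R)\Big).\tag{33}$$
Put $A_t=\operatorname{Var}_{R_t}u_{t-1}$ and $B_t=\operatorname{Var}_{R_t}z_{t-1}$. By (33), it suffices to prove $\sum_tp_tB_t\lesssim K+D$.

Let $\bar z_t=R_tz_{t-1}$ and $S=\sum_tp_t|z_t^2-\bar z_t^2|$. Since $z_1=0$ and $p_tR_t=p_{t-1}$,
$$\sum_tp_tB_t=\sum_t\big(p_{t-1}z_{t-1}^2-p_t\bar z_t^2\big)\le S.\tag{34}$$
Next, use $z_{t-1}^2\ge\bar z_t^2+2\bar z_t(z_{t-1}-\bar z_t)$ and $\operatorname{Var}_{R_t}(u_{t-1}^2)\le4A_t$. These give
$$R_t(z_{t-1}^2u_{t-1}^2)\ge\bar z_t^2(u_t^2+A_t)-4|\bar z_t|\sqrt{A_tB_t}\ge\bar z_t^2u_t^2+\tfrac12\bar z_t^2A_t-8B_t.$$
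Integrate against $p_t$ and telescope as in (34) to obtain
$$\sum_tp_t(\bar z_t^2A_t)\le18S.\tag{35}$$

Finally, let $\mathsf H_t=\mathsf H(Q_t,R_t)$, so that $\sum_tp_t\mathsf H_t^2\le2(K+D)$. We have $z_t-\bar z_t=(Q_t-R_t)\hat u_{t-1}$. By (33),
$$|z_t-\bar z_t|\le2\mathsf H_t\big(\sqrt{A_t}+\sqrt{B_t}+\mathsf H_t\big).$$
Insert this into $|z_t^2-\bar z_t^2|\le2|\bar z_t||z_t-\bar z_t|+|z_t-\bar z_t|^2$. Cauchy–Schwarz, (34) and (35) then give
$$S\lesssim\sqrt{(K+D)S}+K+D.$$
Hence $S\lesssim K+D$, and (34) completes the proof. ∎
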